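# When Strategic Coupling Replaces Probing: A Regret Dichotomy for Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who steers a game with unknown polynomial marginal costs can learn those costs by issuing probing incentives. For agents subject to endogenous cost shocks, Vasileiou, Zhang and Zhang obtain regret $O(t^{1/2}\log t)$ in this way. We ask which games need so much probing when the shocks are independent across agents. The answer is algebraic. Let $d$ be the degree of the planner's model. If some agent's marginal cost is a polynomial function of one polynomial of degree at most $d/2$, the local minimax regret is of order $\sqrt t$. For $d\ge2$, this covers all uncoupled games and all games with affine marginal costs. For every other game, the local minimax regret is of order $\log t$ on an open dense set of shock laws, for which we give an explicit sufficient condition. One algorithm attains both rates without knowing the game or the shock law. Its expected regret is $O(\min\{\sqrt t,\kappa^{-2}\log t\})$, where $\kappa$ measures the excitation that the shocks supply, and the dependence on $\kappa$ is sharp. On the three-player example of Vasileiou et al., its regret is $O(\log t)$ almost surely.

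## 1 Introduction

Prices, tolls and subsidies serve two purposes when preferences are private. They move agents toward a social optimum, and they reveal how the agents respond. These purposes usually conflict, because an incentive that stays near its optimal value generates little variation to learn from.

The No-Regret Adaptive Incentive Design (RAID) framework of Vasileiou, Zhang and Zhang [1] studies this conflict in strongly monotone games with polynomial marginal costs. In its endogenous-noise model, random shocks perturb the marginal costs before the equilibrium is formed. The planner competes with the incentive $p^*$ that would implement the target profile without shocks. Since the response is nonlinear, steering the *average* response to the target does not generally find $p^*$. The planner must learn the curvature of the costs, and the algorithm of [1] uses about $t^{1/2}\log t$ probing rounds to learn them.

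The shocks, however, move the equilibrium at no cost in regret. This suggests a question: *in which games can the shocks do the work of probing?*

Suppose that the shocks are bounded and independent across agents. At a fixed incentive, the equilibria lie in a curved box whose faces are level sets of the marginal costs. If the agents do not interact, the faces are flat and say nothing about curvature. If they interact nonlinearly, a face is typically a piece of an irreducible algebraic hypersurface, which determines its defining polynomial up to scale. We show that this distinction separates square-root regret from logarithmic regret.

### 1.1 Related Works

#### 1.1.1 Adaptive Incentives

Ratliff and Fiez [2] combine preference estimation with incentive updates. Sublinear regret is established in [3] for uncoupled agents, in [1] for coupled agents and endogenous noise, and in [4] for linear-quadratic dynamic games. These three works rely on injected probing. Güçlü, Bose and Başar [5] obtain order-optimal regret for quadratic incentive design with a manipulating follower. The model and regret criterion here are those of [1], the closest work. To our knowledge, nonlinear games have not previously been classified by the regret they force.

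#### 1.1.2 Logarithmic and Square-Root Regret

Stochastic approximation finds the root of a mean response at logarithmic cost [6]. In dynamic pricing [7, 8] and linear-quadratic control [9], square-root regret arises when an optimal action is uninformative about a parameter that matters for control. Our lower bounds follow this principle, and their use of the van Trees inequality [10] comes from [8, 9]. What is new is the determination of the games in which the optimal incentive is uninformative, when the shock law is unknown.

#### 1.1.3 Identification from Independence

Nonlinear simultaneous equations are usually identified through variation in instruments [11]. Identification from independence alone is the subject of independent component analysis [12], and it fails for unrestricted nonlinear mixtures [13]. Ahuja et al. [14] use the geometry of a product support to identify a polynomial *mixing* map whose coefficient matrix has full column rank. In a game, the *unmixing* map is polynomial, and the numbers of actions and shocks are equal.

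Our estimator minimizes a distance from independence, in the tradition of [15, 16]. Its preliminary step uses Berkson's observation that certain errors in variables leave least squares consistent [17]. The algebraic input is Stein's inequality [18, 19].

### 1.2 Contributions

First, we define an excitation index $\kappa$ that measures what independent shocks reveal at the optimal incentive. We characterize the games for which it can be positive (Theorem 1).

Second, we construct a strongly consistent algorithm with expected regret $O(\min\{\sqrt t,\kappa^{-2}\log t\})$, uniformly over games and shock laws. When $\kappa>0$, its regret and its number of probes are $O(\log t)$ almost surely (Theorem 2).

Third, we prove matching lower bounds. They give the dichotomy between $\log t$ and $\sqrt t$ (Theorem 3) and show that the factor $\kappa^{-2}$ cannot be improved (Theorem 4).

### 1.3 Paper Organization and Notations

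Sections 2 and 3 describe the model. Section 4 studies the excitation index, Section 5 gives the algorithm, and Section 6 gives the lower bounds. Section 7 treats examples, and Section 8 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the norm of the coefficient matrix of a polynomial map. $\operatorname{Sym}$ is the symmetric part of a matrix, and $\Pi_K$ is Euclidean projection onto $K$. Positive constants $c,C$ may change between occurrences. The relation $a_t\asymp b_t$ means $cb_t\le a_t\le Cb_t$ for all large $t$.

## 2 Preliminaries

### 2.1 Games and Response Maps

Agent $i\in\{1,\dots,n\}$ chooses $x_i$ in a compact interval $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. The planner wants the profile $x^\dagger\in\operatorname{int}\mathcal X$ and the transfers $u^\dagger\in\mathbb R^n$. Under the incentive $p\in\mathbb R^n$, agent $i$ minimizes
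$$\ell_i(x)+p_i(x_i-x_i^\dagger)+u_i^\dagger .$$
The marginal costs $G_i=\partial_i\ell_i$ form the map $G=\Theta\Phi$, where $\Phi$ lists all monomials of degree at most $d$. The type matrix $\Theta$ belongs to the compact convex set
$$\mathcal S=\Big\{\Theta:\ \|\Theta\|\le\bar\theta,\ \ \operatorname{Sym}(R\,\Theta\nabla\Phi(x))\succeq\tfrac m2\mathbb I\ \text{ for all }x\in\mathcal X\Big\},$$
where $m,\bar\theta>0$ and $R$ is diagonal and positive definite. Put $h=2\lambda_{\max}(R)/m$.

We use the following standard consequences of strong monotonicity (cf. [1, Lemma 2]).

- There is a unique Nash equilibrium $x^*(p)$, characterized by $x=\Pi_{\mathcal X}(x-G(x)-p)$.
- The map $x^*$ is $h$-Lipschitz on $\mathbb R^n$, as one sees by adding the agents' variational inequalities with weights $R_{ii}$.
- Every principal submatrix of $\nabla G(x)$ has positive determinant and singular values at least $1/h$.
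- The response is interior exactly when $p\in\mathcal P:=-G(\operatorname{int}\mathcal X)$. On $\mathcal P$, the map $x^*$ is the real-analytic inverse of $-G$.

The optimal incentive is $p^*=-G(x^\dagger)$.

### 2.2 Indecomposable Polynomials

**Definition 1.** The *index degree* of a nonconstant $F\in\mathbb R[x]$ is
$$\iota(F)=\min\{\deg Q:\ F=P\circ Q,\ Q\in\mathbb R[x],\ P\text{ a real univariate polynomial}\}.$$
A game is *rigid* if $2\iota(G_i)>d$ for every agent $i$.

Thus a game fails to be rigid when some marginal cost depends on the profile only through an index $Q$ whose square still lies in the planner's model.

We need one algebraic result. It combines Stein's inequality [18], in the multivariate form stated in [19, Section 1], with the equivalence of real and complex indecomposability [19, Theorem 4.2].

**Fact 1.** *Let $n\ge2$, and let $F\in\mathbb R[x]$ be nonconstant with $\iota(F)=\deg F$. Then $F-c$ is irreducible in $\mathbb C[x]$ for all but at most $\deg F-1$ values of $c\in\mathbb C$.*

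## 3 Problem Formulation

In round $t$, the planner chooses $p(t)$ using past observations and its own randomization. It then observes
$$x(t)=x^*(p(t)+v(t)).$$

**Assumption 1 (Private shocks).** The shocks $v(t)$ are i.i.d. and independent of the planner's randomization. Their law belongs to the set $\mathcal M$ of zero-mean product laws $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $[-\bar v,\bar v]^n$, where $\bar v>0$.

**Assumption 2 (Margin).** The number $r:=\frac12\big(\operatorname{dist}(x^\dagger,\partial\mathcal X)/h-\sqrt n\,\bar v\big)$ is positive.

**Assumption 3 (Social cost).** The social cost $\Psi:\mathcal X\times\mathbb R^n\to\mathbb R$ is convex and $C^2$. It is minimized at $(x^\dagger,u^\dagger)$, where its Hessian is positive definite.

These assumptions hold throughout. Assumption 2 ensures that all responses are interior when $\|p-p^*\|\le r$. The upper bounds use only the local Lipschitz continuity of $\Psi$.

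An *instance* is a pair $I=(\Theta,\mu)\in\mathcal S\times\mathcal M$, and $\mathcal M$ carries the weak topology. The planner knows $\mathcal S$ and $\bar v$, but not $I$.

**Remark 1.** The essential addition to [1] is independence across agents. We also use known bounds on the types and shocks, and we place the margin condition at $x^\dagger$. The planner remembers the incentives it issues, so the exogenous recording noise of [1] is absent.

Define
$$S(p,v)=\Psi\big(x,\ u^\dagger+\operatorname{diag}(p)(x-x^\dagger)\big),\qquad x=x^*(p+v),$$
and $\Delta(p,v)=S(p,v)-S(p^*,v)$. The regret of [1, Section 5] and the minimax regret on a set $\mathcal U$ of instances are
$$\mathcal J_t=\sum_{\tau=1}^t\Delta(p(\tau),v(\tau))^2,\qquad \mathcal V_t(\mathcal U)=\inf_{\text{policies}}\ \sup_{I\in\mathcal U}\ \mathbb E_I\mathcal J_t .$$

**Problem 1.** Determine the order of $\mathcal V_t(\mathcal U)$ for small neighborhoods $\mathcal U$ of an instance. Attain it with one policy that does not know $\mathcal U$ and that estimates $\Theta$ consistently.

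Regret is comparable to squared incentive error in the following sense.

**Lemma 1.** *(a) For $p$ in a bounded set, $\Delta(p,v)^2\le C\|p-p^*\|^2$, uniformly over instances and shocks.*

*(b) If $0\in\operatorname{int}\operatorname{supp}\mu^0$, there are $c>0$ and a neighborhood of $(\Theta^0,\mu^0)$ on which*
$$\int\Delta(p,v)^2\,\mu(dv)\ge c\min\{1,\|p-p^*\|^2\}\qquad\text{for all }p\in\mathbb R^n.$$

*Proof.* See Appendix B.

## 4 Excitation at a Single Incentive

Separate each marginal cost into a slope and a normalized shape:
$$a_i=\partial_iG_i(x^\dagger)\ge 1/h,\qquad g_i=\frac{G_i-G_i(x^\dagger)}{a_i}.$$
The shape $g$ lies in the affine space $\mathcal G$ of polynomial maps $f$ of degree at most $d$ with $f_i(x^\dagger)=0$ and $\partial_if_i(x^\dagger)=1$. Let $\mathcal W$ be the parallel vector space, defined by $W_i(x^\dagger)=\partial_iW_i(x^\dagger)=0$.

Write $\nu_p$ for the law of $x=x^*(p+v)$. If $\|p-p^*\|\le r$, then
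$$\operatorname{diag}(a)\,g(x)=p^*-p-v,\qquad\text{and hence}\qquad p^*=p+\operatorname{diag}(a)\int g\,d\nu_p. \tag{1}$$
An error in $a$ enters (1) multiplied by $p^*-p$, so a rough estimate of the slopes suffices. Only the shape must be learned accurately.

By (1), the coordinates of $g(x)$ are independent. For a candidate $f\in\mathcal G$ and a law $\nu$ on $\mathcal X$, we measure dependence by
$$\Gamma(f,\nu)(\omega)=\int e^{\omega^\top f}\,d\nu-\prod_{i=1}^n\int e^{\omega_if_i}\,d\nu .$$
We regard this as an element of $L^2([-1,1]^n)$, whose norm we also write as $\|\cdot\|$. Then $\Gamma(g,\nu_p)=0$ for $\|p-p^*\|\le r$. Let $\Gamma'(f,\nu)$ denote the derivative in $f$.

**Definition 2.** Put
$$\kappa(f,\nu)=\min\Big\{1,\ \inf_{W\in\mathcal W,\ \|W\|=1}\|\Gamma'(f,\nu)W\|\Big\},$$
with $\inf\emptyset=\infty$. The *excitation index* of an instance is $\kappa(I)=\kappa(g,\nu_{p^*})$.

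**Theorem 1.** *The index $\kappa$ is continuous on $\mathcal S\times\mathcal M$.*

*(i) If the game is not rigid, then $\kappa(\Theta,\mu)=0$ for every $\mu$.*

*(ii) If the game is rigid, there are sets $\Sigma_i\subset\mathbb R$, each with at most $d-1$ elements, with the following property. If every $\mu_i$ has infinite support whose minimum and maximum lie outside $\Sigma_i$, then $\kappa(\Theta,\mu)>0$. For an agent with $\deg G_i=d$, it suffices that one of the two endpoints lies outside $\Sigma_i$.*

*Consequently, $\{\mu:\kappa(\Theta,\mu)>0\}$ is open and dense if the game is rigid, and empty otherwise.*

*Proof.* See Appendix A.

The shocks need not have densities. For $d\le2$, rigidity forces $\deg G_i=d$, so the endpoint condition holds automatically.

The proof reduces the kernel of $\Gamma'$ to a condition on the faces of the support. Let $Z$ be a bounded random vector with independent coordinates, and let $K_i$ be the support of $Z_i$. For continuous $X:\prod_iK_i\to\mathbb R^n$, put $\bar X_i(z_i)=\mathbb EX_i(z_i,Z_{-i})$ and
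$$(\mathcal AX)(\omega)=\mathbb E\Big[e^{\omega^\top Z}\sum_i\omega_i\big(X_i(Z)-\bar X_i(Z_i)\big)\Big].$$
Differentiation and independence give
$$\Gamma'(g,\nu_{p^*})W=\mathcal A(W\circ g^{-1}),\qquad Z=-\operatorname{diag}(a)^{-1}v. \tag{2}$$

**Lemma 2.** *If each $X_i$ depends only on $z_i$, then $\mathcal AX=0$. If $\mathcal AX=0$, then $X_i(b,\cdot)$ is constant on $\prod_{j\ne i}K_j$ for each $i$ and each $b\in\{\min K_i,\max K_i\}$.*

*Proof.* See Appendix B.

**Remark 2.** Independence cannot simply be dropped. Let $d\ge2$, $V(x)=\|x-x^\dagger\|^2$ and $\beta=\int V\,d\nu_{p^*}$. Add $s(V-\beta)$ to $G_1$, and subtract $s(V(x^*(p^*+v))-\beta)$ from $v_1$. For small $s$, the new shocks still have mean zero and the responses to $p^*$ are unchanged. Yet the optimal incentive moves by $s\beta$ in its first coordinate.

## 5 Adaptive Incentive Design with Few Probes

### 5.1 Type Estimation and Strong Consistency

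Let $\mathcal B=[-\bar p,\bar p]^n$, where $\bar p=\bar v+\max_{\Theta\in\mathcal S,\,x\in\mathcal X}\|\Theta\Phi(x)\|_\infty$. A *probe* is an incentive drawn uniformly from $\mathcal B$. From the first $M$ probes $p^j$ and their responses $x^j$, compute
$$\hat\Theta_M\in\operatorname*{arg\,min}_{\Theta'\in\mathcal S}\ \sum_{j\le M}\mathbf 1\{x^j\in\operatorname{int}\mathcal X\}\,\|\Theta'\Phi(x^j)+p^j\|^2 .$$
All minimizers are chosen measurably. Under uniform probing, the shock is independent of the response given that the response is interior. This removes the error-in-variables bias without repeated sampling.

**Lemma 3.** *Uniformly over instances, $\mathbb P(\|\hat\Theta_M-\Theta\|>y)\le Ce^{-cMy^2}$ for all $M\ge1$ and $y>0$.*

*Proof.* See Appendix B.

Let $\hat g_M$, $\hat a_M$ and $\hat p_M$ be the shape, the slopes and the optimal incentive computed from $\hat\Theta_M$.

### 5.2 Algorithm and Regret Guarantees

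The algorithm probes until the shape is localized well enough for independence to determine it. It then refines the shape using the much larger sample of exploitation rounds.

> **Algorithm 1.** Parameters: $A,\Lambda\ge1$. Put $\bar M_k=\lceil2^{k/2}\rceil$ and $\rho_k(M)=\sqrt{Ak/M}$.
>
> Issue one probe, and set $M=1$ and $\pi_1=\hat p_1$. For epochs $k=1,2,\dots$:
>
> 1. **Exploit.** Issue $\pi_k$ for $2^k$ rounds. Let $\hat\nu_k$ be the empirical law of these responses.
> 2. **Probe if needed.** While $M<\bar M_k$ and the test
> $$\kappa(\hat g_M,\hat\nu_k)\ \ge\ \Lambda\big(\rho_k(M)+\|\pi_k-\hat p_M\|\big) \tag{3}$$
> fails, issue another probe and increase $M$ by one.
> 3. **Update.** If (3) still fails, set $\pi_{k+1}=\hat p_M$. Otherwise let $\tilde g$ minimize $\|\Gamma(f,\hat\nu_k)\|$ over $f\in\mathcal G$ with $\|f-\hat g_M\|\le\rho_k(M)$, and set
> $$\pi_{k+1}=\Pi_{\mathcal B}\Big(\pi_k+\operatorname{diag}(\hat a_M)\int\tilde g\,d\hat\nu_k\Big).$$

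**Theorem 2.** *There are constants $A,\Lambda,C$, independent of the instance, such that Algorithm 1 satisfies*
$$\mathbb E_I\mathcal J_t\le C\min\Big\{\sqrt t,\ \frac{\log t}{\kappa(I)^2}\Big\}\qquad\text{for all }I\in\mathcal S\times\mathcal M,\ t\ge2 .$$
*On every instance, almost surely, the type estimate converges to $\Theta$ and $\mathcal J_t=o(t)$. If $\kappa(I)>0$, then $\mathcal J_t$ and the number of probes up to time $t$ are $O(\log t)$ almost surely.*

*Proof.* See Appendix A.

## 6 Lower Bounds and the Regret Dichotomy

**Theorem 3.** *Let $I=(\Theta,\mu)$ with $\Theta\in\operatorname{int}\mathcal S$.*

*(i) If $\kappa(I)>0$, as it is under the conditions of Theorem 1(ii), then*
$$\mathcal V_t(\mathcal U)\asymp\log t$$
*for every sufficiently small neighborhood $\mathcal U$ of $I$.*

*(ii) If the game is not rigid, then*
$$\mathcal V_t(\mathcal U)\asymp\sqrt t$$
*for every neighborhood $\mathcal U$ of $I$.*

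*Algorithm 1 attains both rates.*

*Proof.* See Appendix A.

The lower bounds are statements about neighborhoods, and their proofs use smooth shock laws close to $\mu$. The hard instances in (ii) all share the same index $Q$. It would therefore not help to tell the planner, for example, that the agents are uncoupled.

Weakly coupled games interpolate between the two regimes.

**Theorem 4.** *Let $n=d=2$, $\mathcal X=[-1,1]^2$ and $x^\dagger=0$. Suppose that the game $G(x)=x$ lies in $\operatorname{int}\mathcal S$. There are $c,C>0$ such that, for all sufficiently small $\kappa_0>0$ and all $t\ge2$,*
$$c\,\frac{\log(1+\kappa_0^4t)}{\kappa_0^2}\ \le\ \mathcal V_t(\{I:\kappa(I)\ge\kappa_0\})\ \le\ C\,\frac{\log t}{\kappa_0^2}.$$
*In particular, the two bounds agree up to a constant factor when $t\ge\kappa_0^{-5}$.*

*Proof.* See Appendix A.

**Remark 3.** With few probes, the guarantee for $\hat\Theta_M$ is much weaker than the estimation rate in [1]. Such a loss is unavoidable. On any neighborhood $\mathcal U$ as in Theorem 3, every policy and estimator have worst-case mean squared error at least $c/(1+\sup_{\mathcal U}\mathbb E\mathcal J_t)$ for the slope $a_1$ (Appendix A.3).

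## 7 Examples

### 7.1 The Three-Player Game of Vasileiou et al.

The example in [1, Section 6] has $\mathcal X=[-1,1]^3$, $x^\dagger=(\frac12,\frac12,\frac12)$, a quadratic social cost, and
$$\begin{aligned}G_1&=3(\tfrac12x_1^2+2x_1+x_2-x_3+1),\\ G_2&=3(\tfrac12x_2^2+2x_2-x_1+x_3-1),\\ G_3&=3(\tfrac12x_3^2+2x_3+x_1-x_2+1).\end{aligned}$$
Its shock is an isotropic Gaussian truncated to $[-0.1,0.1]^3$, which is a product law. Since $\operatorname{Sym}\nabla G\succeq3\mathbb I$, the game is interior to $\mathcal S$ for $R=\mathbb I$, $m=1$ and large $\bar\theta$. Assumption 2 holds because $0.2\sqrt3<0.5$.

Each $G_i-c$ has degree one, with constant leading coefficient, in another agent's action. It is therefore irreducible for every $c$. Hence $\iota(G_i)=2$, and the sets $\Sigma_i$ constructed in Appendix A.1 are empty.

With the model degree $d=2$ used in [1], and also with $d=3$, Algorithm 1 has regret $O(\log t)$ almost surely and in expectation. With $d\ge4$, the local minimax regret at the same game is of order $\sqrt t$.

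### 7.2 Simple Games and Generic Games

Let $d\ge2$. If one marginal cost is affine, or depends only on that agent's action, or depends only on one linear aggregate, then its index degree is $1$. The local minimax regret is then of order $\sqrt t$.

Conversely, suppose that $F$ has degree $d$ and $\iota(F)<d$. Its top homogeneous part is then a constant multiple of a proper power. For $n\ge2$ this is a nongeneric condition, so the rigid games contain an open dense subset of $\operatorname{int}\mathcal S$. Within a fixed nonlinear model, a typical coupled game thus admits lower regret than an uncoupled one.

## 8 Concluding Remarks

Independent shocks reveal the shape of the marginal costs in rigid games, and logarithmically many probes then suffice. In all other games, a change of curvature can be hidden by a change in one agent's shock law, which forces square-root regret.

Three matters remain open. Theorem 1 does not decide whether $\kappa>0$ for a rigid game with finitely supported shocks or with exceptional support endpoints. For a nonrigid game, prior knowledge that the shock densities jump at their endpoints might permit regret below $\sqrt t$. Finally, we have not optimized the constants or the cost of the finite-dimensional minimization in Algorithm 1.

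## Appendix A. Proof of Main Theorems

For laws on $\mathcal X$, let $\|\cdot\|_*$ be the norm dual to the Sobolev space $H^{n+1}(\operatorname{int}\mathcal X)$. The following estimates are proved in Appendix B.

**Lemma 4.** *With constants independent of the instance:*

*(a) The empirical law $\hat\nu$ of $N$ independent samples from $\nu$ satisfies $\mathbb P(\|\hat\nu-\nu\|_*>y)\le Ce^{-cNy^2}$.*

*(b) $\|\nu_p-\nu_{p'}\|_*\le C\|p-p'\|$ for all $p,p'$, and $I\mapsto\nu_{p^*}$ is continuous in this norm.*

*(c) For $f$ in a bounded subset of $\mathcal G$, the quantities $\Gamma(f,\nu)$, $\Gamma'(f,\nu)$, $\kappa(f,\nu)$ and $\int f\,d\nu$ are Lipschitz in $(f,\nu)$.*

### A.1 Proof of Theorem 1

Continuity follows from Lemma 4.

*(i)* After relabeling, $G_1=P\circ Q$ with $2\deg Q\le d$ and $Q(x^\dagger)=0$. Since $P'(Q)\,\partial_1Q=\partial_1G_1>0$ on $\mathcal X$, the derivative $P'$ has no zero on the interval $Q(\mathcal X)$. Hence
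$$Q=\chi\big(G_1-G_1(x^\dagger)\big)\quad\text{on }\mathcal X, \tag{4}$$
where $\chi(0)=0$ and $\chi$ is smooth and strictly monotone on a neighborhood of $G_1(\mathcal X)-G_1(x^\dagger)$. The map $W=(Q^2,0,\dots,0)$ is a nonzero element of $\mathcal W$. By (2) and Lemma 2, it lies in the kernel of $\Gamma'(g,\nu_{p^*})$.

*(ii)* If $n=1$, rigidity forces $d=1$. Then $\mathcal W=\{0\}$ and $\kappa=1$.

Let $n\ge2$. The number $\iota(G_i)$ divides $\deg G_i\le d$ and exceeds $d/2$. Thus $\iota(G_i)=\deg G_i>d/2$. Define
$$F_{i,b}=G_i-G_i(x^\dagger)+b,\qquad \Sigma_i=\{b\in\mathbb R:\ F_{i,b}\text{ is reducible over }\mathbb C\}.$$
Fact 1 gives $|\Sigma_i|\le d-1$. Since $\mathcal W$ is finite-dimensional, it suffices to show that $\Gamma'(g,\nu_{p^*})W=0$ implies $W=0$.

Let $b\notin\Sigma_i$ be an endpoint of $\operatorname{supp}\mu_i$. By (2) and Lemma 2, the function
$$v_{-i}\longmapsto W_i\big(x^*(p^*+(b,v_{-i}))\big)$$
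equals a constant $c_b$ on $\prod_{j\ne i}\operatorname{supp}\mu_j$. By Assumption 2, it is real-analytic on a neighborhood of $[-\bar v,\bar v]^{n-1}$. Each support is compact and infinite, so it has an accumulation point. The identity theorem, applied one variable at a time, shows that the function is constant on the whole cube.

Therefore $W_i-c_b$ vanishes on a nonempty relatively open part of the real hypersurface $\{F_{i,b}=0\}$, on which $\partial_iF_{i,b}>0$. Near a point of this part, the complex hypersurface is the graph of a holomorphic function of $x_{-i}$. Along this graph, $W_i-c_b$ vanishes for real $x_{-i}$, and hence for complex $x_{-i}$. A nonempty open part of an irreducible complex hypersurface is Zariski dense in it. By the Nullstellensatz,
$$F_{i,b}\ \text{ divides }\ W_i-c_b .$$

If $\deg G_i=d$, this already gives $W_i=\alpha+\alpha'G_i$ for constants $\alpha,\alpha'$. Otherwise use both endpoints $b\ne b'$. Choose $\alpha,\alpha'$ so that $\alpha+\alpha'G_i$ equals $c_b$ on the first hypersurface and $c_{b'}$ on the second. Then $W_i-\alpha-\alpha'G_i$ is divisible by the coprime polynomials $F_{i,b}$ and $F_{i,b'}$. Their product has degree $2\deg G_i>d$, so again $W_i=\alpha+\alpha'G_i$.

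The condition $\partial_iW_i(x^\dagger)=0$ gives $\alpha'=0$, and $W_i(x^\dagger)=0$ then gives $\alpha=0$. This proves (ii).

For density, contract each $\mu_i$ slightly toward zero. Mix it with a small amount of the uniform law on an interval $[-b,b]$ that contains its support, where $b<\bar v$ and $\pm b\notin\Sigma_i$. The resulting law satisfies (ii). ∎

### A.2 Proof of Theorem 2

Write $\kappa=\kappa(I)$. Whether a round is a probe is decided before its shock is drawn. We may therefore generate the probes and their shocks from one i.i.d. sequence, and the exploitation shocks from separate independent blocks. Lemma 3 then applies to each fixed $M$.

Let $M_k\le\bar M_k$ be the number of probes at the end of epoch $k$, with $M_0=1$. Define
$$e_k=\|\pi_k-p^*\|,\qquad \varepsilon_k=\|\hat\nu_k-\nu_{\pi_k}\|_*,\qquad \bar\rho_k=\rho_k(\bar M_k),$$
$$\eta_M=\max\{\|\hat g_M-g\|,\ \|\hat a_M-a\|,\ \|\hat p_M-p^*\|\}\le C\|\hat\Theta_M-\Theta\| .$$
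Let $\mathcal E_k$ be the event that $\varepsilon_k\le\bar\rho_k^{\,2}$ and that $\eta_M\le\rho_k(M)$ for all $M\le\bar M_k$. Let $\mathcal E_0$ be the sure event. By Lemmas 3 and 4(a), we can fix $A$ so large that
$$\mathbb P(\mathcal E_k^c)\le Ce^{-cA^2k^2}+C\bar M_ke^{-cAk}\le C4^{-k}. \tag{5}$$
The same lemmas give $\mathbb E\varepsilon_k^2\le C2^{-k}$ and $\mathbb E\eta_M^2\le C/M$. The constants in Steps 1 and 2 do not depend on $\Lambda$, which we take sufficiently large.

*Step 1: The test.* Work on $\mathcal E_k$, and let $M\le\bar M_k$ satisfy $\rho:=\rho_k(M)\le1$. Then $\varepsilon_k\le\rho^2\le\rho$. Lemma 4 and the triangle inequality give
$$|\kappa(\hat g_M,\hat\nu_k)-\kappa|\le C(\rho+e_k),\qquad \tfrac12(\rho+e_k)\le\rho+\|\pi_k-\hat p_M\|\le2(\rho+e_k).$$
Consequently,
$$\rho+e_k\le\frac{\kappa}{3\Lambda}\quad\Longrightarrow\quad\text{(3) holds}\quad\Longrightarrow\quad\rho+e_k\le\frac{4\kappa}{\Lambda}. \tag{6}$$
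Each premise in (6) itself forces $\rho\le1$, so (6) is valid for every $M\le\bar M_k$.

*Step 2: A successful epoch.* Suppose that $\mathcal E_k$ occurs and that the epoch ends with (3) satisfied. By (6), we have $\kappa>0$ and $e_k\le r$. Thus $\Gamma(g,\nu_{\pi_k})=0$, and Lemma 4 gives
$$\|\Gamma(g,\hat\nu_k)\|\le C\varepsilon_k,\qquad \kappa(g,\hat\nu_k)\ge\kappa-C(\varepsilon_k+e_k)\ge\kappa/2 .$$
The true shape is feasible in the minimization. Hence $\|\Gamma(\tilde g,\hat\nu_k)\|\le C\varepsilon_k$ and $\|\tilde g-g\|\le2\rho$. Taylor expansion at $g$ yields
$$\tfrac\kappa2\|\tilde g-g\|\le\|\Gamma'(g,\hat\nu_k)(\tilde g-g)\|\le C\varepsilon_k+C\rho\|\tilde g-g\| .$$
Since $\rho\le4\kappa/\Lambda$, the last term can be absorbed, and $\|\tilde g-g\|\le C\varepsilon_k/\kappa$. By (1),
$$\Big\|\int\tilde g\,d\hat\nu_k-\operatorname{diag}(a)^{-1}(p^*-\pi_k)\Big\|\le C\varepsilon_k/\kappa .$$
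Projection onto $\mathcal B$ does not increase the distance to $p^*$. Therefore $e_{k+1}\le C\rho e_k+C\varepsilon_k/\kappa$. Using (6) and $\varepsilon_k\le\rho^2$, we obtain
$$e_{k+1}\le\tfrac14e_k+C\varepsilon_k/\kappa,\qquad e_{k+1}\le\frac{C\kappa}{\Lambda^2}\le\frac{\kappa}{6\Lambda},\qquad \kappa^{-2}\le\rho^{-2}\le\bar M_k. \tag{7}$$
We now fix $\Lambda$.

*Step 3: Later epochs succeed.* Put $C_0=72A\Lambda^2$. Call epoch $k$ *early* if $\bar M_k\le C_0k/\kappa^2$. The first epoch is early, and all epochs are early if $\kappa=0$.

Suppose that $k$ is not early and that $\mathcal F_k:=\mathcal E_{k-1}\cap\mathcal E_k$ occurs. Since $\bar M_{k-1}\ge\bar M_k/2$, we have $\bar\rho_{k-1}\le\kappa/(6\Lambda)$. If epoch $k-1$ failed, then $e_k\le\bar\rho_{k-1}$. If it succeeded, then (7) applies. In either case, $e_k\le\kappa/(6\Lambda)$.

By (6), the test in epoch $k$ holds whenever $C_0k/(2\kappa^2)\le M\le\bar M_k$. Thus the epoch succeeds, and
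$$M_k\le\max\{M_{k-1},\ C_0k/\kappa^2\}. \tag{8}$$
For early epochs, (8) is immediate.

*Step 4: Summation.* A failed epoch has $e_{k+1}\le\eta_{\bar M_k}$, and all incentives lie in $\mathcal B$. Steps 2 and 3 therefore give
$$e_{k+1}^2\le\tfrac18e_k^2+C\min\{\kappa^{-2},\bar M_k\}\,\varepsilon_k^2+\mathbf 1\{k\text{ early}\}\,\eta_{\bar M_k}^2+C\,\mathbf 1_{\mathcal F_k^c}. \tag{9}$$
With $y_k=2^k\,\mathbb Ee_k^2$, this implies
$$y_{k+1}\le\tfrac14y_k+C\min\{\kappa^{-2},\bar M_k\}+C\bar M_k\mathbf 1\{k\text{ early}\}+C2^{-k}.$$
Put $b_K=\min\{2^{K/2},K/\kappa^2\}\ge1$. The sum of $\bar M_k$ over early $k\le K$ is at most a constant times its largest term, and hence at most $Cb_K$. It follows that $\sum_{k\le K}y_k\le Cb_K$.

By (8),
$$M_K\le\min\Big\{\bar M_K,\ C_0K/\kappa^2+\sum_k\bar M_k\mathbf 1_{\mathcal F_k^c}\Big\},$$
so (5) gives $\mathbb EM_K\le Cb_K$. Round $t$ belongs to an epoch $K\le1+\log_2t$, and Lemma 1(a) gives
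$$\mathcal J_t\le C\Big(M_K+\sum_{k\le K}2^ke_k^2\Big). \tag{10}$$
The right side increases with $K$. Taking $K=\lfloor1+\log_2t\rfloor$ proves the bound in expectation.

*Step 5: Almost-sure statements.* Markov's inequality and the Borel–Cantelli lemma along $t=2^j$, together with the monotonicity of $\mathcal J_t$, give $\mathcal J_t=o(t)$. A successful test requires $M\ge k$, so $M_k\ge\min\{\bar M_k,k\}\to\infty$. Lemma 3 and the Borel–Cantelli lemma then give strong consistency.

Now let $\kappa>0$. Only finitely many epochs are early, and almost surely only finitely many $\mathcal F_k$ fail. Hence $M_K=O(K)$. Given the past, the variables $2^k\varepsilon_k^2$ have uniformly bounded first and second moments, by Lemma 4(a). The martingale strong law gives $\sum_{k\le K}2^k\varepsilon_k^2=O(K)$. Multiplying (9) by $2^{k+1}$, summing, and using (10) yields $\mathcal J_t=O(\log t)$. ∎

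### A.3 Proof of Theorem 3 and Remark 3

Call $\mu\in\mathcal M$ *smooth* if each $-v_i$ has density $\psi_i^2$, where $0\le\psi_i\in C_c^\infty(-\bar v,\bar v)$ and $\psi_i(0)>0$.

Smooth laws are dense. Indeed, contract a marginal and convolve it with a narrow symmetric mollifier. Then mix in a small amount of a symmetric density $\psi^2$, where $0\le\psi\in C_c^\infty(-\bar v,\bar v)$ is positive at $0$ and on the support of the mollified law. The mixture has a smooth square root.

Fix $\Theta^0\in\operatorname{int}\mathcal S$, a smooth law $\mu$, a polynomial $V$ of degree at most $d$, and $w\in C_c^\infty(\mathbb R)$. Put $\beta=\mathbb Ew(-v_1)$. For $\Theta$ near $\Theta^0$ and small $|s|$, define an instance $I_s$ by changing only the first agent of $(\Theta,\mu)$:
$$G_1^s=G_1+s(V-\beta),\qquad v_1^s=v_1-s\big(w(-v_1)-\beta\big). \tag{11}$$
Then $I_s\in\mathcal S\times\mathcal M$. Its optimal incentive $p_s^*$ differs from $p^*=p_0^*$ by $s(\beta-V(x^\dagger))$ in the first coordinate. Define the mismatch
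$$\delta=\big\|V-w\big(G_1-G_1(x^\dagger)\big)\big\|_{C^1(\mathcal X)} .$$
In the next two lemmas, the constants and the range of $s$ are uniform for $\Theta$ near $\Theta^0$.

To handle boundary responses, we show the planner the richer observation $y=x-G^s(x)-p-v^s$. This can only help, because $x=\Pi_{\mathcal X}y$.

**Lemma 5.** *Given $p$, the observation $y$ has a density whose square root is $C^1$ in $s$. Its score has mean zero, and its Fisher information about $s$ is at most*
$$C\big(\delta^2+\min\{1,\|p-p^*\|^2\}\big).$$

*Proof.* Put $\xi=-v$ and $T_s=\mathrm{id}+sw$. For small $s$, the map $T_s$ is a diffeomorphism and $-v_1^s=T_s(\xi_1)-s\beta$. Hence the square root $\psi^s$ of the density of $-v^s$ is smooth in $s$ and in its argument, and is supported in $[-\bar v,\bar v]^n$.

The equilibrium condition reads
$$N_s(y):=G^s(\Pi_{\mathcal X}y)+y-\Pi_{\mathcal X}y=-p-v^s .$$
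The Lipschitz map $N_s$ is a bijection of $\mathbb R^n$, by existence and uniqueness of equilibria. The projection is affine on each of $3^n$ open cells, which do not depend on $s$. On each cell, $\det\nabla N_s$ is a principal minor of $\nabla G^s$, with the empty minor equal to $1$. It therefore lies between two positive constants.

The square root of the density of $y$ is thus
$$\varphi_s(y)=\psi^s(N_s(y)+p)\sqrt{\det\nabla N_s(y)} .$$
Both $\varphi_s$ and $\partial_s\varphi_s$ are bounded. They vanish outside $\{\|N_0(y)+p\|\le C\}$, a set whose volume is bounded uniformly in $p$. Dominated convergence shows that the score has mean zero. The information $4\int(\partial_s\varphi_s)^2$ is at most $C$.

It remains to treat $u=p-p^*$ with $\|u\|\le r/2$. For small $s$, all responses are then interior, so $y=x$. Use the coordinates $z=G(x)-G(x^\dagger)$, which do not depend on $s$. Put $D(z)=V(x)-w(z_1)$, so that $|D|+\|\nabla D\|\le C\delta$. The first-order conditions become
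$$\xi_1=T_s^{-1}\big(T_s(z_1)+u_1+sD(z)\big),\qquad \xi_j=z_j+u_j\quad(j\ge2).$$
On the range of $z$, the square root of its density is $F\prod_{j\ge2}\psi_j(z_j+u_j)$, where
$$F=\psi_1(\xi_1)\left(\frac{T_s'(z_1)+s\,\partial_1D}{T_s'(\xi_1)}\right)^{1/2}.$$
For small $s$, this is a smooth function of $(s,z_1,u_1,D,\partial_1D)$ on a fixed compact box. When the last three arguments vanish, it equals $\psi_1(z_1)$ for every $s$. The mean value theorem therefore gives $|\partial_sF|\le C(\|u\|+\delta)$. Squaring and integrating proves the claim. ∎

We use the van Trees inequality in the following form [10]. Suppose that the likelihood is absolutely continuous in $s$, with mean-zero score and Fisher information $i(s)$. Suppose that the prior density is absolutely continuous, vanishes at the endpoints of its interval, and has Fisher information $i_0$. Then every estimator has Bayes mean squared error at least $1/(i_0+\mathbb E\,i(s))$.

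**Lemma 6.** *If $\beta\ne V(x^\dagger)$, there are $c,\sigma_0>0$ such that every policy satisfies*
$$\sup_{|s|\le\sigma}\mathbb E_{I_s}\mathcal J_t\ \ge\ c\,\frac{\log(1+\sigma^4t)}{\delta^2+\sigma^2}\qquad\text{for all }0<\sigma\le\sigma_0,\ t\ge1 .$$

*Proof.* Give $s$ a fixed prior with a smooth, compactly supported root density, rescaled to $[-\sigma,\sigma]$. Its information is $C\sigma^{-2}$. Put $\alpha=\delta^2+\sigma^2$ and
$$L=\sum_{\tau\le t}\mathbb E\min\{1,\|p(\tau)-p_s^*\|^2\},$$
where the expectation includes the prior.

The policy does not depend on $s$. The score of a history is therefore the sum of the one-round scores, which are martingale differences. By Lemma 5 and $\|p_s^*-p^*\|\le C\sigma$, the average information before round $\tau$ is at most $C((\tau-1)\alpha+L)$.

Estimate $s$ by clipping $(p_1(\tau)-p_1^*)/(\beta-V(x^\dagger))$ to $[-\sigma,\sigma]$, where the subscript $1$ denotes the first coordinate. The squared error is at most $C\min\{1,\|p(\tau)-p_s^*\|^2\}$. The van Trees inequality gives
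$$L\ge\sum_{\tau=1}^t\frac{c}{\sigma^{-2}+L+(\tau-1)\alpha}\ge\frac c\alpha\log\Big(1+\frac{\sigma^4t}{1+\alpha L}\Big).$$
The last logarithm is at least $\log(1+\sigma^4t)-\alpha L$. Hence $\alpha L\ge\frac{c}{1+c}\log(1+\sigma^4t)$. Since $v(\tau)$ is independent of $p(\tau)$ on each instance, Lemma 1(b) at $(\Theta^0,\mu)$ converts this into the stated bound. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2 and the continuity of $\kappa$. For the lower bounds, replace $\mu$ by a smooth law such that $(\Theta,\mu)$ remains interior to $\mathcal U$. Then $I_s\in\mathcal U$ for small $s$.

For (i), apply Lemma 6 with $V=1$, $w=0$ and a small fixed $\sigma$.

For (ii), take $Q$ and $\chi$ from (4). Let $V=Q^2$, and let $w$ agree with $\chi^2$ on $G_1(\mathcal X)-G_1(x^\dagger)$. This interval contains $[-\bar v,\bar v]$ by Assumption 2. Thus $\delta=0$ and $\beta>0=V(x^\dagger)$. Lemma 6 with $\sigma=t^{-1/4}$ gives $\mathcal V_t(\mathcal U)\ge c\sqrt t$ for large $t$. ∎

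*Proof of Remark 3.* With $\mu$ smooth as above, take $V=G_1-G_1(x^\dagger)$, and let $w(z)=z$ on its range. Then $\delta=\beta=0$ and $p_s^*=p^*$, while the slope in $I_s$ is $(1+s)a_1$. By Lemmas 5 and 1(b), the information in $t$ rounds is at most $C\,\mathbb E_{I_s}\mathcal J_t$. Apply the van Trees inequality with a fixed prior. ∎

### A.4 Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound, fix a smooth $\mu$ and consider
$$G(x)=(x_1+\lambda x_2^2,\ x_2+\lambda x_1^2)$$
for small $\lambda>0$. We first show that its index is at least $c_0\lambda$.

Here $g=G$ and $Z=-v$, so the operator $\mathcal A$ in (2) does not depend on $\lambda$. It is bounded in the supremum norm. With $\{i,j\}=\{1,2\}$, we have $(g^{-1}(z))_i=z_i-\lambda z_j^2+O(\lambda^2)$ on the support of $Z$.

Every $W\in\mathcal W$ has the form $W_i=\alpha_ix_i^2+U_i$ with $U_i\in\operatorname{span}\{x_j,x_ix_j,x_j^2\}$. Therefore
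$$W_i\circ g^{-1}=\alpha_iz_i^2+Y_i+O\big(\lambda(\|U\|+\lambda\|\alpha\|)\big),\qquad Y_i=U_i(z)-2\lambda\alpha_iz_iz_j^2 .$$
By Lemma 2, $\mathcal A$ annihilates the terms $\alpha_iz_i^2$.

The operator $\mathcal A$ is injective on the eight-dimensional space of fields with components
$$Y_i=(c_{i1}+c_{i2}z_i)z_j+(c_{i3}+c_{i4}z_i)z_j^2 .$$
Indeed, if $\mathcal AY=0$, Lemma 2 makes both brackets vanish at two distinct values of $z_i$. It follows that $\|\mathcal AY\|\ge c(\|U\|+\lambda\|\alpha\|)$. For small $\lambda$, the remainder is absorbed, and $\kappa\ge c_0\lambda$.

Now use (11) with $V=x_1^2$ and with $w(z)=z^2$ on $[-2,2]$, taking $\Theta^0$ to be the identity game. Then $\delta\le C\lambda$ and $\beta>0=V(0)$.

Couple the shocks as in (11). The responses to the optimal incentives in $I_s$ and $I_0$ differ by $O(|s|)$, and so do the shapes. As in Lemma 4, this gives $|\kappa(I_s)-\kappa(I_0)|\le C|s|$. Hence $\kappa(I_s)\ge c_0\lambda/2$ for $|s|\le c_1\lambda$, with a suitable $c_1>0$.

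Apply Lemma 6 with $\lambda=2\kappa_0/c_0$ and $\sigma=c_1\lambda$. The inequality $\log(1+cy)\ge\min\{1,c\}\log(1+y)$ completes the proof. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Lemma 1

Part (a) holds because $x^*$ is Lipschitz and $\Psi$ is locally Lipschitz.

For (b), put $F(x)=\Psi(x,u^\dagger+\operatorname{diag}(p^*)(x-x^\dagger))$ and $J=\nabla x^*(p^*)$. Then $\nabla F(x^\dagger)=0$, $\nabla^2F(x^\dagger)\succ0$, and $J$ is invertible. As $v\to0$,
$$\nabla_p\Delta(p^*,v)=J^\top\nabla^2F(x^\dagger)J\,v+o(\|v\|),$$
because the explicit dependence of the transfers on $p$ contributes only $\partial_{u_i}\Psi\cdot(x_i-x_i^\dagger)=O(\|v\|^2)$.

Thus $\int\nabla_p\Delta(p^*,v)\nabla_p\Delta(p^*,v)^\top\mu(dv)$ is positive definite at $(\Theta^0,\mu^0)$. By continuity, it is uniformly positive definite nearby. The second derivatives of $\Delta$ in $p$ are uniformly bounded for $\|p-p^*\|\le r$. Taylor expansion proves the claim for $\|p-p^*\|\le r'$, with some $r'>0$.

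Now let $\|p-p^*\|>r'$ and $\|v\|<r'/2$. The response $x$ either lies on $\partial\mathcal X$ or satisfies $\|G(x)-G(x^\dagger)\|\ge r'/2$. Its distance from $x^\dagger$ is therefore bounded below. Assumption 3 gives $S(p,v)\ge\min\Psi+2c'$ for some $c'>0$.

For $v$ in a smaller open ball about zero, $S(p^*,v)\le\min\Psi+c'$. The mass of this ball is bounded below on a weak neighborhood of $\mu^0$. This proves the claim for the remaining $p$. ∎

### B.2 Proof of Lemma 2

The first statement is immediate. For the second, $\mathcal AX$ extends to an entire function of $\omega$, so it vanishes on all of $\mathbb R^n$.

Fix $\omega_{-i}$, divide by $\omega_i\,\mathbb Ee^{\omega_iZ_i}$, and let $\omega_i\to\pm\infty$. The exponentially tilted law of $Z_i$ converges weakly to the point mass at the corresponding endpoint $b$. The terms with index $j\ne i$ are $O(1/|\omega_i|)$. By independence and continuity,
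$$\mathbb E\Big[e^{\omega_{-i}^\top Z_{-i}}\big(X_i(b,Z_{-i})-\bar X_i(b)\big)\Big]=0\qquad\text{for every }\omega_{-i}.$$
Uniqueness of Laplace transforms gives $X_i(b,Z_{-i})=\bar X_i(b)$ almost surely. Continuity extends this equality to the support. ∎

### B.3 Proof of Lemma 3

Consider one probe, and put $q=p+v$. If $q\in\mathcal P$ and $v\in[-\bar v,\bar v]^n$, then $q-v\in\mathcal B$. On $\{q\in\mathcal P\}$, the joint law of $(q,v)$ is therefore $\operatorname{vol}(\mathcal B)^{-1}dq\otimes\mu$.

Write $\phi_j=\mathbf 1\{x^j\in\operatorname{int}\mathcal X\}\,\Phi(x^j)$, and let $v^j$ be the shock in the $j$th probe. Since the shocks have mean zero,
$$\mathbb E[v^j\phi_j^\top]=0,\qquad \mathbb E[\phi_j\phi_j^\top]=\frac1{\operatorname{vol}(\mathcal B)}\int_{\mathcal X}\Phi\Phi^\top\det\nabla G\,dx\succeq c\,\mathbb I .$$
The last bound uses $\det\nabla G\ge h^{-n}$ and the linear independence of monomials.

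Comparing the least-squares objective at $\hat\Theta_M$ and at $\Theta$ gives
$$\lambda_{\min}\Big(\frac1M\sum_{j\le M}\phi_j\phi_j^\top\Big)\,\|\hat\Theta_M-\Theta\|\le2\,\Big\|\frac1M\sum_{j\le M}v^j\phi_j^\top\Big\| .$$
Hoeffding's inequality, applied entrywise, bounds the required probability by $Ce^{-cM}+Ce^{-cMy^2}$. The error never exceeds $2\bar\theta$, so the first term can be absorbed into the second. ∎

### B.4 Proof of Lemma 4

The space $H^{n+1}(\operatorname{int}\mathcal X)$ embeds continuously in $C^1(\mathcal X)$. The map from a point $x$ to the point mass at $x$ is thus bounded and Lipschitz, with values in the dual Hilbert space.

Orthogonality of independent centered terms gives $\mathbb E\|\hat\nu-\nu\|_*^2\le C/N$. Changing one sample changes this norm by at most $C/N$. The bounded-differences inequality proves (a).

For (b), use the same shock at both incentives, and recall that $x^*$ is $h$-Lipschitz. Moreover, $\nu_{p^*}$ is the $\mu$-integral of a Hilbert-valued function that is jointly continuous in $(\Theta,v)$ on a compact set. It is therefore continuous in $(\Theta,\mu)$.

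For (c), the integrands in $\Gamma$, $\Gamma'$ and $\int f\,d\nu$ are smooth in $x$ and in the coefficients of $f$. Their derivatives of any fixed order are uniformly bounded for bounded $f$ and $\omega\in[-1,1]^n$. Their integrals, and finite products of these integrals, are therefore Lipschitz in $(f,\nu)$. The smallest singular value is Lipschitz in the operator norm, which gives the claim for $\kappa$. ∎
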